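\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Stationary Block Kaczmarz Algorithms:\\ Singular Measures and the Failure of $\lambda$-Effectiveness}
\author{Claude}
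\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jeong, Jorgensen, Kwon and Song proved that, for a relaxation parameter $\lambda\ne1$, the exponentials are $\lambda$-effective in $L^2(\mu)$ exactly when $\mu$ is singular. We determine how far singularity suffices when each step uses a stationary block of measurements. For singular $\mu$, all complete blocks are $\lambda$-effective if and only if the closed support of $\mu$ is a Lebesgue null set. If the rows of the block carry prescribed weights, the only other case is that of summable weights. The failure can be total, even for Fourier data. For a generic $\mu$ we construct a set $\Lambda$ of frequencies, with almost orthonormal exponentials, such that the algorithm which uses the Fourier coefficients indexed by $n+\Lambda$ at time $n$ recovers no nonzero function in norm, for any $\lambda\neq1$. Every nonempty finite subset of $\Lambda$ recovers every function.
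\end{abstract}

\section{Introduction}

An online method for linear regression can be judged by its predictions or by its estimate of the unknown parameter. In infinite dimensions the two criteria separate. The noiseless Kaczmarz algorithm always has bounded cumulative regret, but its iterates need not approach the parameter. A system of measurements for which they always do so, with relaxation parameter $\lambda\in(0,2)$, is called \emph{$\lambda$-effective}.

Jeong, Jorgensen, Kwon and Song \cite{JJKS} study both criteria. Their regret theory, which builds on \cite{JST}, allows blocks of measurements of any rank, and it yields an exact identity for $\lambda$-effective systems of partial isometries. Their test for $\lambda$-effectiveness concerns rank one: for $\lambda\ne1$, the exponentials $\{e^{2\pi inx}\}_{n\ge0}$ are $\lambda$-effective in $L^2(\mu)$ if and only if $\mu$ is singular. This extends the theorem of Kwapie\'n and Mycielski \cite{KM}, on which the Fourier expansions of \cite{HW} rest. Relaxation in rank one is also studied in \cite{SS}. We ask whether singularity still suffices for the blocks that the regret theory allows.

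The known results are positive. Singularity suffices in finite rank and, by a theorem of Treil and Liaw \cite{TL}, in the trace class. A theorem of Sz.-Nagy and Foias \cite{SNF} covers all blocks when the spectrum is a null set. Effectiveness has also been proved for stationary systems of infinite rank that split into rank-one fibers with singular measures \cite{BHJW}; see \cite{ABW} for a version in Hilbert $C^*$-modules. We know of no earlier complete stationary system with singular spectrum that fails to be effective. We prove the following.

\begin{itemize}
\item \textbf{The exact range of the singularity criterion.} Fix a singular unitary operator and a sequence of weights for the rows of a block. If the spectrum has positive Lebesgue measure and the weights are not summable, then some complete block with these weights is $\lambda$-effective for no $\lambda$ (Theorem~\ref{thm:main}). Thus the sufficient conditions coming from \cite{SNF} and \cite{TL} are the only ones.

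\item \textbf{Blocks that recover nothing.} For every singular $\mu$ of full support there is a block, containing the usual exponential at each step, which recovers no nonzero vector for any $\lambda\ne1$ (Theorem~\ref{thm:total}). The iterates still converge weakly to the right answer. Both the regret identity and the inner function criterion of \cite{JJKS} fail for this block.

\item \textbf{Blocks of Fourier exponential functions.} For a generic $\mu$, such a block can be spanned by almost orthonormal exponentials (Theorem~\ref{thm:fourier}). Using more Fourier coefficients per step can therefore turn recovery of every function into recovery of the zero function alone.
\end{itemize}

We use several existing ideas. A long product of slowly turning projections moves a vector with little loss of norm; this quantum Zeno effect also drives the divergent products of projections in \cite{KoM,KP}, where the order of the projections can be chosen freely. We also use Cook's construction of wave operators, the controllability Gramian of linear control theory, and a result of M\"uller and Tomilov \cite{MT} on joint numerical ranges. The last of these lets a singular operator imitate an absolutely continuous one for a finite time. Before that time runs out, we turn the error into a new subspace in which the imitation lasts longer.

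\subsection{Organization}
Section~2 defines stationary blocks and collects the positive results. Section~3 proves the main equivalence theorem. Section~4 constructs blocks that recover nothing, and Section~5 realizes the examples with exponentials. Section~6 treats regret and the inner function. Two auxiliary lemmas are proved in the Appendix.

\section{Stationary Blocks and Their Regret}

Hilbert spaces are complex and separable, and inner products are linear in the second argument. We write $|E|$ for the normalized Lebesgue measure of $E\subset\T$. A unitary operator $U$ on $\Hc$ is \emph{singular} if its spectral measure is singular with respect to Lebesgue measure. The basic example is
\[
\Hc=L^2(\mu),\qquad e_n(x)=e^{2\pi inx},\qquad Uf=e_1f,
\]
where $\mu$ is a singular probability measure on $[0,1)\cong\T$. Here $\sigma(U)=\supp\mu$, the closed support.

\begin{definition}[Blocks and $\lambda$-effectiveness]
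A \emph{block} is an operator $D$ on $\Hc$ with $0\le D\le I$. Put $D_n=U^nDU^{-n}$. Given $w^*\in\Hc$ and $\lambda\in(0,2)$, the iterates are
\begin{equation}\label{eq:iteration}
w_0=0,\qquad w_{n+1}=w_n+\lambda D_n(w^*-w_n).
\end{equation}
The vector $w^*$ is \emph{recovered} if $\norm{w_n-w^*}\to0$. The block is \emph{$\lambda$-effective} if every vector is recovered. It is \emph{complete} if the ranges of $D_n$, $n\ge0$, span a dense subspace.
\end{definition}

If $X$ has closed range and $D$ is the projection $X^\dagger X$, then \eqref{eq:iteration} is the relaxed block Kaczmarz algorithm of \cite{JJKS} for the measurements $X_n=XU^{-n}$. If $D=\sum_kd_k\varphi_k\varphi_k^*$ with $(\varphi_k)$ orthonormal, then the $k$-th row of the block has its own relaxation parameter $\lambda d_k$. The exponential system is the case $D=e_0e_0^*$. For singular $\mu$ the functions $e_n$, $n\ge0$, are linearly dense in $L^2(\mu)$ \cite{HW}, so a block whose range contains an exponential is complete.

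The error $\epsilon_n=w^*-w_n$ satisfies
\[
\epsilon_n=U^nT^nw^*,\qquad T=U^{-1}(I-\lambda D).
\]
Put $\beta=\sqrt{\lambda(2-\lambda)}$. Since $D^2\le D$, we have $\norm{x}^2-\norm{Tx}^2\ge\beta^2\norm{D^{1/2}x}^2$. Telescoping, as in \cite[Section~4]{JJKS}, gives the regret bound
\begin{equation}\label{eq:regret}
\beta^2\sum_{n\ge0}\norm{D^{1/2}T^nx}^2\le\norm{x}^2-\lim_{n\to\infty}\norm{T^nx}^2,
\end{equation}
with equality when $D$ is a projection.

The next proposition follows from known facts about contractions.

\begin{proposition}\label{prop:positive}
Let $U$ be singular, let $D$ be complete, and let $\lambda\in(0,2)$. Then $w_n\to w^*$ weakly for every $w^*$. If $|\sigma(U)|=0$ or $\operatorname{tr}D<\infty$, then $D$ is $\lambda$-effective.
\end{proposition}

\begin{proof}
If $\norm{T^nx}=\norm x$ for all $n$, then \eqref{eq:regret} gives $DU^{-n}x=0$ for all $n\geq0$, so $x=0$. Hence $T$ is completely nonunitary.

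Let $m_n$ be the spectral measure of $U$ at $\epsilon_n$, or equivalently at $T^nw^*$, and let $S$ be the strong limit of $T^{*n}T^n$. Since $DT^nw^*\to0$, for each $k\ge0$ we have
\[
\widehat{m_n}(k)=\inner{T^nw^*,T^{n+k}w^*}+o(1)\longrightarrow\inner{Sw^*,T^kw^*}.
\]
So $m_n$ converges weak-$*$ to a measure $m$ on $\sigma(U)$. The minimal unitary dilation of a completely nonunitary contraction is absolutely continuous \cite[Theorem~II.6.4]{SNF}. Thus the numbers $\widehat m(k)$, $k\ge0$, are Fourier coefficients of an integrable function, and $m$ is absolutely continuous by the F.\ and M.\ Riesz theorem.

Let $f$ be a weak cluster point of $(\epsilon_n)$. For continuous $g$, weak lower semicontinuity gives $\norm{g(U)f}^2\le\int|g|^2\,dm$. The spectral measure at $f$ is therefore dominated by $m$. It is also singular, so $f=0$.

If $|\sigma(U)|=0$, then $m=0$ and $\norm{\epsilon_n}^2=m_n(\T)\to0$. If $\operatorname{tr}D<\infty$, we use the theorem of \cite{TL}: a contraction that differs from a singular unitary by a trace class operator has a two-sided inner characteristic function. For completely nonunitary $T$ this implies $T^n\to0$ strongly \cite[Proposition~VI.3.5]{SNF}.
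\end{proof}

\section{The Main Equivalence Theorem}

\begin{theorem}\label{thm:main}
Let $U$ be a singular unitary operator on an infinite-dimensional space, and let $(d_k)_{k\ge0}$ be a sequence in $(0,1]$. Consider the complete blocks of the form $D=\sum_kd_k\varphi_k\varphi_k^*$ with $(\varphi_k)$ orthonormal. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item Each of these blocks is $\lambda$-effective for every $\lambda\in(0,2)$.
\item Each of these blocks is $\lambda$-effective for at least one $\lambda\in(0,2)$.
\item Either $|\sigma(U)|=0$ or $\sum_kd_k<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $d_k=1$ and $\Hc=L^2(\mu)$. In rank one it suffices that $\mu$ be carried by a null set. For arbitrary projections, $\mu$ must be carried by a \emph{closed} null set.
\end{remark}

Proposition~\ref{prop:positive} gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is trivial. We now prepare the construction that proves (ii)$\Rightarrow$(iii).

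\subsection{Preliminaries: models and wave operators}

Let $\Hc=L^2(\mu)$ with $|\supp\mu|>0$. Let $\nu$ be Lebesgue measure restricted to $\supp\mu$ and normalized to have mass one. Its density is bounded, so $\widehat\nu\in\ell^2(\mathbb Z)$.

For a nonzero finite-dimensional Hilbert space $G$, put $L(G)=L^2(\nu;G)$. A \emph{polynomial} in $L(G)$ is a finite sum $\sum_{k\in\mathbb Z}z^kv_k$ with $v_k\in G$. Its \emph{frequencies} are the $k$ with $v_k\ne0$. On $\Hc\oplus L(G)$ let $V$ be the direct sum of $U$ and multiplication by $z$. Every eigenvector of $V$ lies in $\Hc$.

A \emph{model} is a finite-rank operator $0\le D\le I$ on some $\Hc\oplus L(G)$ such that each vector in $\ran D$ has a polynomial as its second component. We put
\[
A=(I-\lambda D)V,
\]
which is the adjoint of the error operator $V^{-1}(I-\lambda D)$. The first lemma is the dual form of the regret bound.

\begin{lemma}[Tracking]\label{lem:track}
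Suppose that $x_t=Vx_{t+1}+D^{1/2}c_t+b_t$ for $a\le t<n$. Then
\[
\norm{A^{n-a}x_n-x_a}\le\frac1\beta\Bigl(\sum_{t=a}^{n-1}\norm{c_t+\lambda D^{1/2}Vx_{t+1}}^2\Bigr)^{1/2}+\sum_{t=a}^{n-1}\norm{b_t}.
\]
\end{lemma}

\begin{proof}
Put $f_t=c_t+\lambda D^{1/2}Vx_{t+1}$. Then $x_t=Ax_{t+1}+D^{1/2}f_t+b_t$, and so
\[
x_a-A^{n-a}x_n=\sum_tA^{t-a}(D^{1/2}f_t+b_t).
\]
Pair this with a unit vector $x$ and apply the Cauchy--Schwarz inequality. By \eqref{eq:regret}, $\sum_{j\ge0}\norm{D^{1/2}A^{*j}x}^2\le\beta^{-2}$.
\end{proof}

For a polynomial $y\in L(G)$ define
\[
\tau_D(y,n)=\Bigl(\sum_{t\ge n}\norm{D^{1/2}z^{-t}y}^2\Bigr)^{1/2}.
\]
This is finite and tends to zero as $n\to\infty$, because $\widehat\nu\in\ell^2$. Lemma~\ref{lem:track} with $x_t=z^{-t}y$ shows that $\Omega_\lambda y=\lim_nA^nz^{-n}y$ exists and that, for $n\ge0$,
\begin{equation}\label{eq:wave}
\norm{\Omega_\lambda y-A^nz^{-n}y}\le\frac\lambda\beta\,\tau_D(y,n),\qquad \Omega_\lambda y=A^n\Omega_\lambda(z^{-n}y).
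\end{equation}
In particular, $\Omega_\lambda y$ is continuous in $\lambda$. When a model carries a superscript, so do its operators $A$ and $\Omega_\lambda$.

\begin{definition}[Tests]
A \emph{test} is a triple $(h,B,\Gamma)$, where $h\in\Hc\oplus L(G)$ is a unit vector with polynomial second component, $B>0$, and $\Gamma\subset(0,2)$ is compact.
\begin{itemize}
\item The test is \emph{reachable} in a model if for each $\lambda\in\Gamma$ there is a polynomial $y\in L(G)$ with $\norm y\le B$ and $\norm{\Omega_\lambda y-h}<\frac12$.
\item If $h\in\Hc$, the test is \emph{reached in $n$ steps} by a block $\widehat D$ on $\Hc$ if for each $\lambda\in\Gamma$ there is $u\in\Hc$ with $\norm u\le B$ and $\norm{((I-\lambda\widehat D)U)^nu-h}<\frac12$.
\end{itemize}
\end{definition}

By compactness of $\Gamma$, in both cases finitely many vectors $y$ or $u$ suffice, and the errors are then at most some $\kappa<\frac12$. We call these vectors \emph{witnesses}.

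Every model has reachable tests with any prescribed $\Gamma$. Indeed, take a unit vector $\omega\in G$ and put $h=y=z^{-l}\omega$. By \eqref{eq:wave} with $n=0$, the test $(h,1,\Gamma)$ is reachable for large $l$.

\begin{lemma}[Passage to the limit]\label{lem:limit}
Let blocks $\widehat D_j$ on $\Hc$ converge strongly to $D$. Suppose that for all large $j$ the test $(h,B,\Gamma)$ is reached by $\widehat D_j$ in $n_j$ steps, where $n_j\to\infty$. Then, for $\lambda\in\Gamma$, the block $D$ recovers no vector $x$ with $|\inner{h,x}|>\frac12\norm x$.
\end{lemma}

\begin{proof}
Put $T_j=U^{-1}(I-\lambda\widehat D_j)$. For fixed $n$ and large $j$, a witness $u$ gives
\[
|\inner{h,x}|\le|\inner{u,T_j^{n_j}x}|+\tfrac12\norm x\le B\norm{T_j^nx}+\tfrac12\norm x.
\]
Letting $j\to\infty$, we obtain $B\norm{T^nx}\ge|\inner{h,x}|-\frac12\norm x$ for every $n$.
\end{proof}

\subsection{Turning the witnesses into a new subspace}

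Let $r=\dim G$ and $L=L(G)$. We identify $L(G\oplus G)$ with $L\oplus L'=\C^2\otimes L$, where $L'$ is a second copy of $L$. For $y\in L$, let $y'$ be its copy in $L'$. A model on $\Hc\oplus L$ is extended by zero to $L'$.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $D$ be a model on $\Hc\oplus L$, let $Y\subset L$ be a finite set of polynomials, let $\Gamma\subset(0,2)$ be compact, and let $\delta>0$. Let $d_1,d_2,\dots\in(0,1]$ have infinite sum. Then there are $K\ge1$ and a model
\[
D'=D+\sum_{k=1}^K\sum_{i=1}^rd_k\varphi_{k,i}\varphi_{k,i}^*
\]
on $\Hc\oplus L\oplus L'$, with the $\varphi_{k,i}$ orthonormal and orthogonal to $\ran D$, such that
\[
\norm{\Omega'_\lambda y'-\Omega_\lambda y}<\delta\qquad(y\in Y,\ \lambda\in\Gamma).
\]
If $\supp\mu=\T$, we may also require $\Hc\cap\ran D'=\Hc\cap\ran D$.
\end{lemma}

\begin{proof}
Let $\omega_1,\dots,\omega_r$ be an orthonormal basis of $G$. By linearity we may assume that $Y=\{z^l\omega_i:|l|\le l_0,\ i\le r\}$. Fix $\eta>0$. Choose $a\ge l_0$ with $\tau_D(\omega_i,a)<\eta$ for all $i$, and choose $K$ with $s=d_1+\dots+d_K>\eta^{-2}$.

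\medskip
\textbf{Step 1. The new rows.}
For $0\le k\le K$ put
\[
\theta_k=\frac{\pi}{2s}(d_1+\dots+d_k),\qquad p_k=(\cos\theta_k,\sin\theta_k)\in\C^2.
\]
Write $p_{k-1}-p_k=\ell_kq_k$, where $\ell_k>0$ and $\norm{q_k}=1$. Then $\ell_k\le2d_k/s$, and
\begin{equation}\label{eq:chords}
|\inner{q_k,p_{k-1}}|=|\inner{q_k,p_k}|=\frac{\ell_k}2,\qquad\sum_{k=1}^K\frac{\ell_k^2}{d_k}\le\frac4s<4\eta^2.
\end{equation}
For an integer $g>a$, put $\psi_{k,i}=z^{-kg}q_k\otimes\omega_i$. Below, $o(1)$ refers to $g\to\infty$ with everything else fixed.

Form the list consisting of an orthonormal basis of $\ran D$ followed by the $\psi_{k,i}$. Its Gram matrix tends to the identity, since $\widehat\nu(n)\to0$. The Gram--Schmidt process therefore produces vectors $\varphi_{k,i}$ such that $\varphi_{k,i}-\psi_{k,i}$ is a linear combination of the list with coefficients $o(1)$. These vectors define $D'$.

If $\supp\mu=\T$, then $\nu$ is Lebesgue measure. For large $g$ the frequencies $-kg$ do not occur in $\ran D$, and $\varphi_{k,i}=\psi_{k,i}$. This gives the last assertion.

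\medskip
\textbf{Step 2. A path from $L'$ to $L$.}
Fix $i$. Let $k(t)$ be the number of $k\in\{1,\dots,K\}$ with $kg<t$, and put
\[
x_t=z^{-t}p_{k(t)}\otimes\omega_i\qquad(t\ge a).
\]
Then $x_a=z^{-a}\omega_i$, and $x_t=z^{-t}\omega_i'$ for $t>Kg$. The difference $x_t-Vx_{t+1}$ equals $\ell_k\psi_{k,i}$ if $t=kg$ with $1\le k\le K$, and it vanishes otherwise. So Lemma~\ref{lem:track} applies to $D'$ with
\[
c_{kg}=\ell_kd_k^{-1/2}\varphi_{k,i},\qquad b_{kg}=\ell_k(\psi_{k,i}-\varphi_{k,i}),
\]
and with all other $c_t,b_t$ equal to zero. We have $\sum\norm{c_t}^2<4\eta^2$ and $\sum\norm{b_t}=o(1)$.

If $|t-kg|<g$, then $k(t+1)\in\{k-1,k\}$. Hence \eqref{eq:chords} gives
\[
\sum_{t\ge a}|\inner{\psi_{k,i},Vx_{t+1}}|^2\le\frac{\ell_k^2}4\norm{\widehat\nu}_{\ell^2}^2+\sum_{|n|\ge g}|\widehat\nu(n)|^2,
\]
while $\inner{\psi_{k,j},Vx_{t+1}}=0$ for $j\ne i$. For $\chi\in\ran D$ we have $|\inner{\chi,Vx_{t+1}}|\le|\inner{\chi,z^{-t}\omega_i}|$, which is square summable in $t$ and independent of $g$. Replacing $\psi_{k,j}$ by $\varphi_{k,j}$ therefore changes these sums by $o(1)$. It follows that
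\[
\sum_{t\ge a}\norm{D'^{1/2}Vx_{t+1}}^2\le\tau_D(\omega_i,a)^2+\norm{\widehat\nu}_{\ell^2}^2\sum_{k=1}^K\frac{d_k\ell_k^2}4+o(1)\le\bigl(1+\norm{\widehat\nu}_{\ell^2}^2\bigr)\eta^2+o(1).
\]
Letting $n\to\infty$ in Lemma~\ref{lem:track}, we obtain
\begin{equation}\label{eq:turned}
\norm{\Omega_\lambda'(z^{-a}\omega_i')-z^{-a}\omega_i}\le C\eta+o(1)
\end{equation}
uniformly on $\Gamma$, where $C$ depends only on $\nu$ and $\Gamma$.

\medskip
\textbf{Step 3. Combining the bounds.}
Let $|l|\le l_0$ and apply the contraction $A'^{\,a+l}$ to the vector in \eqref{eq:turned}. The first term becomes $\Omega_\lambda'(z^l\omega_i')$. Since $\varphi_{k,j}\to0$ weakly, $D'\to D$ strongly, and so the second term becomes $A^{a+l}z^{-a}\omega_i+o(1)$, uniformly in $\lambda$. By \eqref{eq:wave}, $A^{a+l}z^{-a}\omega_i$ is within $\lambda\eta/\beta$ of $\Omega_\lambda(z^l\omega_i)$. It remains to take $\eta$ small and then $g$ large.
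\end{proof}

\subsection{Returning to $L^2(\mu)$}

After the transfer, only a finite-dimensional part of $L$ is needed, and this part has an exact copy in $\Hc$. Let $L_N$ be the space of polynomials in $L$ with frequencies in $[-N,N]$. The next lemma is proved in Appendix~A.

\begin{lemma}[Embedding]\label{lem:embed}
For every finite-dimensional $\Fc\subset\Hc$ and every $N\geq1$ there is a linear isometry $J:L_N\to\Hc\ominus\Fc$ with $J(zy)=UJy$ for $y\in L_{N-1}$.
\end{lemma}

\begin{proposition}[One stage]\label{prop:stage}
Suppose that finitely many tests $(h_j,B_j,\Gamma_j)$ are reachable in a model $D$ on $\Hc\oplus L(G)$. Let $n_0\ge1$, and let $d_1,d_2,\dots\in(0,1]$ have infinite sum. Then there is an isometry $J$ from $\ran D+\spn\{h_j\}$ into $\Hc$, fixing those vectors that already lie in $\Hc$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For some $n\ge n_0$, the block $\widehat D=JDJ^*$ reaches all the tests $(Jh_j,B_j,\Gamma_j)$ in $n$ steps.
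\item These tests are reachable in a model
\[
D^+=\widehat D+\sum_{k=1}^K\sum_{i=1}^rd_k\varphi^+_{k,i}(\varphi^+_{k,i})^*
\]
on $\Hc\oplus L(G)$, where $K\ge1$ and the $\varphi_{k,i}^+$ are orthonormal and orthogonal to $\ran\widehat D$.
\item If $\supp\mu=\T$ and $\ran D$ contains no eigenvector of $V$, then neither does $\ran D^+$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Y$ be a finite set of witnesses for all the tests, with errors at most $\kappa<\frac12$. Put $\Gamma=\bigcup_j\Gamma_j$, choose $\delta>0$ with $\kappa+3\delta<\frac12$, and take $D'$ from Lemma~\ref{lem:transfer}. Choose $n\ge n_0$ such that
\[
\frac\lambda\beta\,\tau_D(y,n)<\delta,\qquad\frac\lambda\beta\,\tau_{D'}(y',n)<\delta\qquad(y\in Y,\ \lambda\in\Gamma).
\]
Let $Z$ be spanned by $\ran D'$, the $h_j$, and the vectors $y,y'$ with $y\in Y$. Put $Z_n=\sum_{|k|\le n}V^kZ$. Choose a finite-dimensional $\Fc\subset\Hc$ and an integer $N$ with $Z_{n+1}\subset\Fc\oplus L_{N-1}\oplus L'$. Extend the map of Lemma~\ref{lem:embed} by the identity on $\Fc$ and on $L'$. We obtain an isometry
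\[
J:\Fc\oplus L_N\oplus L'\longrightarrow\Hc\oplus L'
\]
with $JV=VJ$ on $Z_n$. It sends $\ran D$ and the $h_j$ into $\Hc$. Put $\widehat D=JDJ^*$ and $D^+=JD'J^*$.

For $0\le k\le n$, the vectors $A^kz^{-n}y$ and $A'^kz^{-n}y'$ lie in $Z_n$. Hence
\[
((I-\lambda\widehat D)U)^nJz^{-n}y=JA^nz^{-n}y,\qquad(A^+)^nz^{-n}y'=JA'^nz^{-n}y'.
\]
Let $y$ be a witness for $h_j$ at $\lambda$. By \eqref{eq:wave}, the first of these vectors is within $\kappa+\delta$ of $Jh_j$, which proves (a). The second is within $\kappa+2\delta$ of $Jh_j$. Since $J$ fixes $L'$, we have $\tau_{D^+}(y',n)=\tau_{D'}(y',n)$, and so $\norm{\Omega^+_\lambda y'-Jh_j}\le\kappa+3\delta$. Identifying $L'$ with $L(G)$ gives (b).

For (c), suppose that $x\in\ran D'$ and that $Jx$ is an eigenvector. Since $JVx=VJx$, the vector $x$ is an eigenvector too. It therefore lies in $\Hc\cap\ran D'=\Hc\cap\ran D$, a contradiction.
\end{proof}

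\subsection{Proof of (ii) $\Rightarrow$ (iii)}

Suppose that $|\sigma(U)|>0$ and $\sum d_k=\infty$. First let $\Hc=L^2(\mu)$, and put
\begin{equation}\label{eq:Gamma}
\Gamma_j=\Bigl[\frac1{j+1},\,2-\frac1{j+1}\Bigr].
\end{equation}
Start with $G=\C$, the model $d_0e_0e_0^*$, and no tests. At stage $j\ge1$, add a reachable test with parameter set $\Gamma_j$. Then apply Proposition~\ref{prop:stage} with $n_0=j$ and with the weights not yet used. Call the resulting block $\widehat D_j$, and continue with the model $D^+$ and the transported tests.

Each test has its vector in $\Hc$ at the end of the stage that introduced it, and it never changes afterwards. The isometry of stage $j+1$ fixes $\ran\widehat D_j$. Thus $\widehat D_{j+1}$ is obtained from $\widehat D_j$ by adding orthonormal rows, orthogonal to the old ones, that carry the weights used at stage $j$. Consequently $\widehat D_j$ increases strongly to a block $D=\sum_{k\ge0}d_k\varphi_k\varphi_k^*$ with $\varphi_0=e_0$. This block is complete. By Lemma~\ref{lem:limit}, the vector of the $j$-th test is not recovered for any $\lambda\in\Gamma_j$. So $D$ is $\lambda$-effective for no $\lambda$.

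For general $U$, a unit vector of maximal spectral type generates a reducing subspace $\Hc_1\cong L^2(\mu)$ with $\mu$ singular and $\supp\mu=\sigma(U)$. Set aside $\dim\Hc_1^\perp$ of the weights so that the remaining ones still have infinite sum. Attach the former to an orthonormal basis of $\Hc_1^\perp$, and use the latter in the construction on $\Hc_1$. The direct sum is complete and is $\lambda$-effective for no $\lambda$. \qed

\section{Blocks That Recover No Nonzero Vector}

\begin{theorem}\label{thm:total}
Let $\mu$ be a singular probability measure with $\supp\mu=\T$. There is an orthogonal projection $P$ on $L^2(\mu)$, with $Pe_0=e_0$, which is $\lambda$-effective for no $\lambda$ and satisfies
\[
\lim_{n\to\infty}\norm{w_n-w^*}>0\qquad\text{for every }w^*\ne0\text{ and every }\lambda\in(0,2)\setminus\{1\}.
\]
\end{theorem}

\begin{remark}
The measure may be purely atomic. The exception $\lambda=1$ is unavoidable, since then every vector in $\ran P$ is recovered in one step.
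\end{remark}

In this section $\nu$ is Lebesgue measure. Call a model \emph{admissible} if it is a projection whose range contains no eigenvector of $V$. We need to make a \emph{prescribed} vector reachable without disturbing the earlier tests. To do so, we couple a very large input to the model very weakly, and then damp what is left of the input.

\begin{lemma}[Adding a prescribed test]\label{lem:add}
Suppose that finitely many tests are reachable in an admissible model $P$ on $\Hc\oplus L(G)$. Let $h\in\Hc$ be a unit vector, and let $\Gamma\subset(0,2)\setminus\{1\}$ be compact. Then there is an admissible model $P^\sharp\ge P$ on some $\Hc\oplus L(G)\oplus L(G_1)$ in which these tests are reachable, and so is $(h,B,\Gamma)$ for some $B$.
\end{lemma}

\begin{proof}
Put $M=\ran P$, $Q=I-P$ and $\rho=|1-\lambda|$. Constants $C$ are independent of $\lambda\in\Gamma$ and of the large integer $K$ chosen at the end.

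\medskip
\textbf{Step 1. The inverse dynamics.}
The finite-dimensional spaces $M_p=M\cap VM\cap\dots\cap V^{p-1}M$ decrease and satisfy $M_{p+1}=M\cap VM_p$. They stabilize at a $V$-invariant space, which is zero by admissibility. So we can fix $p$ such that
\begin{equation}\label{eq:exit}
x,\ V^{-1}x,\ \dots,\ V^{-(p-1)}x\in M\quad\Longrightarrow\quad x=0.
\end{equation}
Consider the contraction $S=(1-\lambda)A^{-1}=V^{-1}(P+(1-\lambda)Q)$. If $\norm{Sx}=\norm x$, then $x\in M$ and $Sx=V^{-1}x$. Hence $\norm{S^px}<\norm x$ for $x\ne0$. The essential norm of $S^p$ is $\rho^p<1$, so a norm equal to one would be attained. Thus $\norm{S^p}<1$. By compactness of $\Gamma$ there is $\gamma<1$ with
\begin{equation}\label{eq:gap}
\rho^k\norm{A^{-k}}\le C\gamma^k\qquad(k\ge0,\ \lambda\in\Gamma).
\end{equation}

\medskip
\textbf{Step 2. Steering from $0$ to $h$.}
Let $W=\sum_{l=0}^{p-1}A^lQA^{*l}$. Since $AA^*=I-\beta^2P$, induction on $l$ shows that $W-pI$ has its range in $\sum_{0\le l<p}V^lM$. If $Wx=0$, then $A^{*l}x\in M$ for $l<p$. In that case $A^{*l}x=(1-\lambda)^lV^{-l}x$, and $x=0$ by \eqref{eq:exit}. So $W$ is invertible, and $\norm{W^{-1}}\le C$ by continuity.

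Put $R=K+p$, and define
\[
v_k=0\quad(0\le k<K),\qquad v_{K+l}=QA^{*l}W^{-1}A^{-K}h\quad(0\le l<p).
\]
Let $x_R=0$ and $x_k=Ax_{k+1}+v_k$ for $0\le k<R$. Then $x_k=A^{-k}h$ for $k\le K$, and in particular $x_0=h$. Since $\rho$ is bounded below on $\Gamma$, \eqref{eq:gap} gives
\begin{equation}\label{eq:sizes}
\rho^k\norm{v_k}\le C\gamma^K,\qquad\rho^k\norm{x_{k+1}}\le C\qquad(0\le k<R).
\end{equation}
For every $\lambda\in\Gamma$, all the $v_k$ belong to the finite-dimensional space
\[
G_1=Q\sum_{|l|\le K+2p}V^l(M+\C h).
\]
This space is orthogonal to $M$, and the frequencies occurring in it have modulus at most $K+C$. Let $\Pi$ be the projection onto $G_1$.

\medskip
\textbf{Step 3. The new model.}
For $v\in G_1$, let $\widetilde v$ denote the constant function with value $v$ in the new summand $L(G_1)$. Put $\alpha=K^{-2}$, and let $P^\sharp$ be the projection onto the orthogonal sum
\[
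M\ \oplus\ \{\sin\alpha\,v+\cos\alpha\,\widetilde v:v\in G_1\}\ \oplus\ \spn\{z^k\widetilde v:v\in G_1,\ 1\le k\le R\}.
\]
A vector of this space with no component in $L(G_1)$ lies in $M$. So $P^\sharp$ is admissible.

For $x\in\Hc\oplus L(G)$ we have $\norm{P^\sharp x-Px}\le\alpha\norm x$. Let $y$ be one of the finitely many witnesses for the earlier tests. There is $n\le K+C$ with $\tau_P(y,n)=\tau_{P^\sharp}(y,n)=0$. By \eqref{eq:wave} and telescoping, for all $\lambda\in(0,2)$,
\[
\norm{\Omega^\sharp_\lambda y-\Omega_\lambda y}=\norm{(A^\sharp)^nz^{-n}y-A^nz^{-n}y}\le2n\alpha\norm y\le C/K.
\]
Hence the earlier tests remain reachable when $K$ is large.

\medskip
\textbf{Step 4. The new witnesses.}
For $\lambda\in\Gamma$ and $0\le k<R$, define vectors in $G_1$ by
\[
t_k=-\frac{v_k}{\lambda\sin\alpha},\qquad a_k=\frac{t_k-\sin\alpha\,\Pi Vx_{k+1}}{\cos\alpha},\qquad b_k=a_k-\lambda\cos\alpha\,t_k,
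\]
and put $y=\sum_{0\le k<R}z^k\widetilde a_k$. We claim that, for $j=R,R-1,\dots,0$,
\begin{equation}\label{eq:exact}
(A^\sharp)^{R-j}z^{-R}y=x_j+\sum_{0\le k<j}z^{k-j}\widetilde a_k+\sum_{j\le k<R}(1-\lambda)^{k-j}z^{k-j}\widetilde b_k.
\end{equation}
This is clear for $j=R$. Assume it for $j+1$ and apply $V$. The component in the old space is then $Vx_{j+1}$, and the constant term in $L(G_1)$ is $\widetilde a_j$. Since $\sin\alpha\,\Pi Vx_{j+1}+\cos\alpha\,a_j=t_j$, the projection onto the middle summand is $\sin\alpha\,t_j+\cos\alpha\,\widetilde t_j$. So $I-\lambda P^\sharp$ changes the old component into $Ax_{j+1}+v_j=x_j$ and the constant term into $\widetilde b_j$. In $L(G_1)$, it multiplies the terms of frequencies $1,\dots,R$ by $1-\lambda$ and fixes those of negative frequency. This proves \eqref{eq:exact}.

Since $\tau_{P^\sharp}(y,R)=0$, the case $j=0$ and \eqref{eq:sizes} give
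\[
\norm{\Omega^\sharp_\lambda y-h}\le\sum_{k=0}^{R-1}\rho^k\norm{b_k}\le C\sum_{k=0}^{R-1}\rho^k\Bigl(\frac{\norm{v_k}}\alpha+\alpha\norm{x_{k+1}}\Bigr)\le C\Bigl(K^2\gamma^K+\frac1K\Bigr).
\]
Fix $K$ large enough for Step~3 and for this bound to be less than $\frac12$. The polynomial $y$ depends continuously on $\lambda$, so we may take $B=\max_{\lambda\in\Gamma}\norm y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Let $(h_j)$ be dense in the unit sphere of $\Hc$. With $\Gamma_j$ as in \eqref{eq:Gamma}, put $\Gamma_j'=\{\lambda\in\Gamma_j:|\lambda-1|\ge1/(j+1)\}$. Start with the model $e_0e_0^*$, which is admissible because $\mu$ is not a point mass. At stage $j$ perform three operations:
\begin{enumerate}
\item Add a reachable test with parameter set $\Gamma_j$.
\item Use Lemma~\ref{lem:add} to add a test $(h_j,B_j,\Gamma_j')$.
\item Apply Proposition~\ref{prop:stage} with $n_0=j$ and all weights equal to one.
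\end{enumerate}
The models remain admissible. As before, the projections $\widehat D_j$ increase to a projection $P$ with $Pe_0=e_0$, and the tests from the first operation show that $P$ is $\lambda$-effective for no $\lambda$.

Given $w^*\ne0$ and $\lambda\ne1$, there is $j$ with $\lambda\in\Gamma_j'$ and $|\inner{h_j,w^*}|>\frac12\norm{w^*}$. By Lemma~\ref{lem:limit}, $w^*$ is not recovered. Since $\norm{\epsilon_n}$ is nonincreasing, its limit is positive.
\end{proof}

\section{Application: Blocks of Fourier Exponential Functions}

For $\Lambda\subset\{0,1,2,\dots\}$, let $E_\Lambda$ be the closed span of $\{e_m:m\in\Lambda\}$ in $L^2(\mu)$, and let $P_\Lambda$ be the projection onto it. With this block, step $n$ of the algorithm uses the Fourier coefficients $\inner{e_{n+m},w^*}$, $m\in\Lambda$. If $\mu$ is singular and $\Lambda$ is finite and nonempty, then $P_\Lambda$ is $\lambda$-effective for every $\lambda$, by Proposition~\ref{prop:positive}.

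We call $\mu$ a \emph{Kronecker measure} if every measurable function of modulus one lies in the $L^2(\mu)$-closure of the set $\{e_m:m\ge0\}$. The following standard fact is proved in Appendix~B.

\begin{lemma}\label{lem:generic}
Kronecker measures are singular. The nonatomic Kronecker measures of full support form a residual set of probability measures on $\T$ in the weak-$*$ topology.
\end{lemma}

\begin{theorem}\label{thm:fourier}
Let $\mu$ be a nonatomic Kronecker measure with $|\supp\mu|>0$, and let $0<\delta_0<1$. There is a set $\Lambda\subset\{0,1,2,\dots\}$, containing $0$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every finitely supported sequence $(c_m)_{m\in\Lambda}$,
\[
(1-\delta_0)\sum|c_m|^2\le\Bigl\lVert\sum c_me_m\Bigr\rVert_{L^2(\mu)}^2\le(1+\delta_0)\sum|c_m|^2.
\]
\item The block $P_\Lambda$ is $\lambda$-effective for no $\lambda\in(0,2)$.
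\item If $\supp\mu=\T$ and $\lambda\ne1$, then $P_\Lambda$ recovers no nonzero function.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), the measurement operators $X_nf=(1+\delta_0)^{-1/2}(\inner{e_{n+m},f})_{m\in\Lambda}$ satisfy $\norm{X_n}\le1$ and $\norm{X_n^\dagger}^2\le(1+\delta_0)/(1-\delta_0)$. So the standing assumptions of \cite{JJKS} hold, with condition number arbitrarily close to one.
\end{remark}

\begin{lemma}\label{lem:unimodular}
Let $\mu$ be nonatomic, let $\varphi$ be a bounded function of norm one in $L^2(\mu)$, and let $\Fc\subset L^2(\mu)$ be finite-dimensional. There is a finite-dimensional space $\Nc$, orthogonal to $\varphi$ and to $\Fc$, such that $\C\varphi\oplus\Nc$ has an orthonormal basis consisting of functions of modulus one.
\end{lemma}

\begin{proof}
Take an even integer $R\ge\norm\varphi_\infty^2$. The function $\varphi/\sqrt R$ is the average of two measurable functions of modulus one. Let $v_1,\dots,v_R$ consist of $R/2$ copies of each, so that $\sum v_i=\sqrt R\,\varphi$.

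Consider the finitely many integrable functions $\overline{v_i}v_l$ and $\overline fv_i$, where $f$ runs through a basis of $\Fc$. Lyapunov's theorem states that a nonatomic measure with values in a finite-dimensional space has convex range. We can therefore partition $\T$ into sets $S_\pi$, indexed by the permutations of $\{1,\dots,R\}$, each of which carries the fraction $1/R!$ of the integral of each of these functions. Define $u_i=v_{\pi(i)}$ on $S_\pi$.

Then $|u_i|=1$ and $\sum u_i=\sqrt R\,\varphi$. For $f\in\Fc$, the number $\inner{f,u_i}$ does not depend on $i$. All the inner products $\inner{u_i,u_l}$ with $i\ne l$ have a common value $c$, and
\[
R=\Bigl\lVert\sum u_i\Bigr\rVert^2=R+R(R-1)c
\]
gives $c=0$. Take $\Nc=\spn\{u_i-u_l\}$.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $\mu$ be a nonatomic Kronecker measure, let $\Lambda$ be finite, and let $E_\Lambda\subset Z\subset\Fc$ be finite-dimensional subspaces of $L^2(\mu)$. For every $\delta>0$ there are a finite set $\Lambda'\supset\Lambda$, a finite-dimensional space $\Nc\perp\Fc$, and a unitary $\Phi$ on $L^2(\mu)$ such that
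\[
\norm{\Phi-I}<\delta,\qquad\Phi(Z\oplus\Nc)=E_{\Lambda'},\qquad\norm{\mathcal G_{\Lambda'}-\mathcal G_\Lambda\oplus I}<\delta.
\]
Here $\mathcal G_\Lambda$ is the Gram matrix of $(e_m)_{m\in\Lambda}$.
\end{lemma}

\begin{proof}
Approximate an orthonormal basis of $Z\ominus E_\Lambda$ by bounded orthonormal functions $\varphi_1,\dots,\varphi_q$ orthogonal to $E_\Lambda$. The Gram--Schmidt process allows this, since $E_\Lambda$ consists of bounded functions. The projection onto $Z'=E_\Lambda\oplus\spn\{\varphi_i\}$ is then as close as we wish to the projection onto $Z$.

Apply Lemma~\ref{lem:unimodular} to each $\varphi_i$ in turn, choosing $\Nc_i$ orthogonal to $\Fc$, to $Z'$, and to $\Nc_1,\dots,\Nc_{i-1}$. Put $\Nc=\bigoplus\Nc_i$. Then $(Z'\oplus\Nc)\ominus E_\Lambda$ has an orthonormal basis of functions of modulus one. Replace each of them by a sufficiently close exponential, and add the new frequencies to $\Lambda$.

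This gives the estimate for the Gram matrices. It also makes $P_{\Lambda'}$ as close in norm as we wish to the projection onto $Z\oplus\Nc$. Finally, two projections at distance $t<1$ are conjugate by a unitary whose distance from $I$ tends to zero with $t$, uniformly in the projections.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fourier}]
If $\supp\mu=\T$, follow the proof of Theorem~\ref{thm:total}. Otherwise follow it with the second operation omitted. Since $\mu$ is nonatomic, $V$ has no eigenvectors. We put $\Lambda_0=\{0\}$ and end each stage with one more operation, which replaces $\widehat D_j$ by a projection $P_{\Lambda_j}$.

Let $M$ be the range of the model $D^+$ produced at stage $j$, and let $Z=\ran\widehat D_j$. By induction, $E_{\Lambda_{j-1}}\subset Z\subset M\cap\Hc$. The tests are reachable in $D^+$, and they are reached by $\widehat D_j$ in $n\ge j$ steps. Fix finitely many witnesses $y$ and $u$ for these two facts, with errors at most $\kappa<\frac12$. Choose $n'\ge n$ such that
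\[
\frac{2\lambda}\beta\,\tau_{D^+}(y,n')\le\frac12\Bigl(\frac12-\kappa\Bigr)
\]
for all these $y$ and all $\lambda$ occurring in the tests. Let $\Fc$ be spanned by the $\Hc$-components of $V^kM$ and by the vectors $U^ku$, for $0\le k\le n'$.

Apply Lemma~\ref{lem:complete} with a small $\delta\le2^{-j}\delta_0$ to obtain $\Lambda_j$, $\Nc$ and $\Phi$. Extend $\Phi$ by the identity on $L(G)$. Replace $M$ by $\Phi(M\oplus\Nc)$, and $Z$ by $\Phi(Z\oplus\Nc)=E_{\Lambda_j}$.

We check that the tests survive. The numbers $\tau(y,n')$ are unchanged, because $\Nc\perp L(G)$ and $\Phi$ fixes $L(G)$. Adding $\Nc$ does not change the vectors
\[
(A^+)^{n'}z^{-n'}y\qquad\text{and}\qquad((I-\lambda\widehat D_j)U)^nu,
\]
since every vector to which a projection is applied in these products is orthogonal to $\Nc$. Conjugating the projections by $\Phi$ changes the two vectors by at most $4n'\delta\norm y$ and $4n'\delta\norm u$. By \eqref{eq:wave}, all errors stay below $\frac12$ if $\delta$ is small enough.

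Put $\Lambda=\bigcup_j\Lambda_j$. We have $\norm{\mathcal G_{\Lambda_j}-I}<\delta_0$ for all $j$, which gives (i). Since $P_{\Lambda_j}\to P_\Lambda$ strongly, Lemma~\ref{lem:limit} gives (ii) and (iii) as in the proof of Theorem~\ref{thm:total}.
\end{proof}

\section{Implications for Regret and for the Inner Function}

Let $P$ be a projection on $L^2(\mu)$ with range $M$. The measurements $X_n=PU^{-n}$ are partial isometries, and we write $y_n=X_nw^*$ for the data. The operator-valued Cauchy transform and its associated function are
\[
F(z)=P(I-zU^{-1})^{-1}\big|_M,\qquad\phi_\lambda(z)=\bigl(I-\lambda F(z)\bigr)\bigl((1-\lambda)I+\lambda F(z)\bigr)^{-1},\qquad|z|<1.
\]
The inverse exists because $\operatorname{Re}F\ge\frac12I$. For $P=e_0e_0^*$ and singular $\mu$, it is shown in \cite{JJKS} that the total regret equals $\norm{w^*}^2/(\lambda(2-\lambda))$ and that $\phi_\lambda$ is inner. Neither statement extends to all complete blocks, although $F$ is always the Cauchy transform of a singular operator-valued measure.

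\begin{corollary}
Let $P$ be the projection of Theorem~\ref{thm:total} or of Theorem~\ref{thm:fourier}(iii), and let $\lambda\ne1$.
\begin{enumerate}[label=(\roman*)]
\item For every $w^*\ne0$,
\[
\sum_{n\ge0}\norm{X_nw_n-y_n}^2<\frac{\norm{w^*}^2}{\lambda(2-\lambda)}.
\]
There are unit vectors $w^*$ whose total regret is arbitrarily small and whose error stays arbitrarily close to one for all time.
\item For every nonzero $v\in M$ we have $\norm{\phi_\lambda(\cdot)v}_{H^2}<\norm v$. In particular, $\phi_\lambda$ is not inner.
\end{enumerate}
\end{corollary}

\begin{proof}
The inequality in (i) follows from the equality case of \eqref{eq:regret}. For the second assertion, take $x\ne0$ and $w^*=T^kx/\norm{T^kx}$. Then $\lim_n\norm{T^nw^*}\to1$ as $k\to\infty$, and \eqref{eq:regret} applies again.

For (ii), the resolvent identity gives
\[
zP(I-zT)^{-1}U^{-1}\big|_M=(F-I)\bigl(I+\lambda(F-I)\bigr)^{-1}.
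\]
Hence $\phi_\lambda(z)v=(1-\lambda)v-\beta^2\sum_{n\ge0}z^{n+1}PT^nU^{-1}v$. By \eqref{eq:regret},
\[
\norm{\phi_\lambda(\cdot)v}_{H^2}^2=\norm v^2-\beta^2\lim_{n\to\infty}\norm{T^nU^{-1}v}^2<\norm v^2.\qedhere
\]
\end{proof}

\section{Conclusion and Future Directions}

For complete stationary blocks, singularity of the spectral measure always gives weak convergence. It gives norm convergence for all blocks with prescribed weights exactly when the weights are summable or the spectrum is a null set. With full support, a single block can prevent the recovery of every nonzero vector for every $\lambda\ne1$, and for a generic measure this block can consist of almost orthonormal exponentials.

\paragraph{Discussion and future work.}
Lemma~\ref{lem:add} uses the orthogonality of distinct frequencies, and so it needs full support. We do not know whether Theorem~\ref{thm:total} extends to measures whose support has gaps. It would also be interesting to describe all singular measures for which every nonempty block of exponentials is $\lambda$-effective. Proposition~\ref{prop:positive} and Theorem~\ref{thm:fourier} settle this for nonatomic Kronecker measures.

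\appendix

\section{The Proof of Lemma~\ref{lem:embed}}

The joint essential numerical range of operators $S_1,\dots,S_n$ is the set of limits of the tuples $(\inner{x_j,S_kx_j})_{k\le n}$ along orthonormal sequences $(x_j)$. It is convex \cite[Section~3]{MT}. By \cite[Corollary~4.2]{MT}, each of its interior points equals $(\inner{x,S_kx})_{k\le n}$ for a unit vector $x$, which may be chosen in any given subspace of finite codimension.

Take $S_k=U^k$ for $1\le k\le2N$. The set $\supp\nu\subset\sigma(U)$ has no isolated points, so it lies in the essential spectrum of $U$. Hence the joint essential numerical range contains the convex hull of
\[
\{(\xi,\xi^2,\dots,\xi^{2N}):\xi\in\supp\nu\}\subset\C^{2N}.
\]
The point $(\int\xi^k\,d\nu)_{k\le2N}$ is interior to this hull. Otherwise, a supporting hyperplane would give a nonconstant real trigonometric polynomial that is nonnegative on $\supp\nu$ and has $\nu$-integral zero. Such a polynomial would vanish on the infinite set $\supp\nu$, which is impossible.

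We can therefore choose unit vectors $f_1,\dots,f_r\in\Hc$ successively so that, for $|k|\le2N$,
\[
\inner{f_i,U^kf_i}=\int\xi^k\,d\nu,\qquad f_i\perp U^k\Fc,\qquad f_i\perp U^kf_j\quad(j<i).
\]
For an orthonormal basis $\omega_1,\dots,\omega_r$ of $G$, put $J(z^k\omega_i)=U^kf_i$ for $|k|\le N$. This map preserves inner products and has the required properties. \qed

\section{The Proof of Lemma~\ref{lem:generic}}

Let $\mu$ be a Kronecker measure. Choose a constant $c$ of modulus one that differs in $L^2(\mu)$ from every $e_m$. Then $e_{m_k}\to c$ along some sequence $m_k\to\infty$. So $\int e_{m_k}\,d\mu_{ac}\to c\,\mu_{ac}(\T)$, and the Riemann--Lebesgue lemma gives $\mu_{ac}=0$.

Take a countable, uniformly dense family of continuous functions $u:\T\to\T$. For every $\mu$, this family is $L^2(\mu)$-dense among the measurable functions of modulus one, as one sees by approximating their arguments. For each such $u$ and each $j\ge1$, the set
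\[
\bigcup_{m\ge0}\Bigl\{\mu:\int|u-e_m|^2\,d\mu<\frac1j\Bigr\}
\]
is weak-$*$ open. By Kronecker's theorem, it contains every measure supported on finitely many points $x_1,\dots,x_q$ with $1,x_1,\dots,x_q$ rationally independent. So it is dense, and the Kronecker measures are residual.

Finally, the measures with no atom of mass at least $1/j$ form an open dense set. So do the measures that charge a given open arc with rational endpoints. Intersecting these countably many sets completes the proof. \qed

\end{document}
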